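\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dr}{D_{\mathrm{rand}}}
\newcommand{\Kr}{K_{\mathrm{rand}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}

\begin{document}

\title{When Random Codes on Grassmann Manifolds Are Optimal to Within $o(1)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed $q$-dimensional plane in $\bR^n$ or $\bC^n$ is represented by the nearest of $K$ planes of dimension $p\le q<n$, with the squared chordal distance as distortion. At high resolution, the known sphere covering and random coding bounds on the required code size differ by a factor greater than $1.52$ in every dimension. This paper closes the gap for high-dimensional complex Grassmann manifolds. As $n$ and $K$ tend to infinity, no code of size $K$ has smaller distortion than the average random code of size $(1+o(1))K$, uniformly in $p$, $q$ and the code rate. The same holds in the real case if $n-q\ge2$ or $p\to\infty$. It fails when lines are matched to real hyperplanes, and remains open for real hyperplanes with fixed $p\ge2$. In the complex case we also prove, for all $n$, $p$, $q$ and $K$, that the optimal distortion is at least $1-3/\sqrt n$ times that of random codes, and that the order $n^{-1/2}$ is sharp. Consequences for multi-antenna systems with finite-rate feedback are given.
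\end{abstract}

\section{Introduction}

Let $\bL$ be $\bR$ or $\bC$, with $\beta=1$ or $\beta=2$ respectively. The $p$-dimensional linear subspaces of $\bL^n$ make up the \emph{Grassmann manifold} $\cG_{n,p}(\bL)$. In a multiple-input multiple-output (MIMO) system with finite-rate feedback, the receiver describes a channel-dependent subspace by an index into a finite code $\cC\subset\cG_{n,p}(\bL)$. If that subspace also has dimension $p$, this is \emph{quantization} on the Grassmann manifold. If its dimension $q$ may differ from $p$, as in interference nulling, it is the \emph{plane matching} problem of Dai, Liu and Rider \cite{DLR}. Such systems are commonly analyzed with random codes, so one wants to know how many bits an optimal code would save.

Let $p\le q$, put $t=\beta p(n-q)$, and let $D^*(K)$ be the least distortion of a code of size $K$. It is shown in \cite{DLR} that a ball of radius $\delta\to0$ has volume $c\,\delta^t(1+o(1))$, with an explicit constant $c=c_{n,p,q,\beta}$, and that as $K\to\infty$,
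\begin{equation}\label{eq:old}
\frac{t}{t+2}(cK)^{-2/t}(1+o(1))\le D^*(K)\le\Gamma\Big(1+\frac2t\Big)(cK)^{-2/t}(1+o(1)).
\end{equation}
The lower bound comes from sphere covering and the upper bound from random codes. The two coefficients tend to one as $t\to\infty$, and in this sense random codes are asymptotically optimal. However, the code sizes that the two bounds assign to a given distortion have the ratio
\[
\Gamma(2+2/t)^{t/2}\ge e^{1-\gamma}>1.52,
\]
where $\gamma$ is Euler's constant. So \eqref{eq:old} does not determine the asymptotic code size in any dimension. Moreover, in plane matching $t$ may stay bounded as $n\to\infty$, and then even the two distortions differ by a constant factor.

Several papers continue this line of work. Unequal dimensions are studied further in \cite{DRL}, balls of large radius in high-dimensional complex Grassmann manifolds in \cite{PWTC}, and general source distributions in \cite{RBK}. The converse bounds in these papers rest on the volume of a single ball and do not show that balls must overlap. For beamforming, random codes are optimal in the large system limit \cite{SH}, but that limit does not detect a bounded number of bits. For $p=q$, the coefficients in \eqref{eq:old} are those of Zador's Euclidean bounds \cite{Zador}. There, Conway and Sloane \cite{CS} conjectured a stronger lower bound, which is numerically close to the random coding bound \cite{Ord}.

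The main contribution of this paper is a converse that meets the random coding bound. In detail:
\begin{enumerate}
\item Suppose that $K\to\infty$, and that either $t\to\infty$, or $n\to\infty$ with $\beta(n-q)\ge2$. Then $K$ equal balls of total volume $\lambda$ leave a volume of at least $e^{-\lambda}-o(1)$ uncovered. No restriction is placed on the radius or on the relative growth of the parameters.
\item Under the same assumptions, an optimal code saves only $o(1)$ bits in total over a random code. As $n\to\infty$, this covers all complex plane matching problems and all equal dimensional problems over both fields. For complex quantization at distortion at most $1/2$, it gives the rate distortion function in closed form up to a factor $1+o(1)$.
\item Over $\bC$, optimizing a code reduces the distortion of random codes by a fraction of at most $3/\sqrt n$, for all $p$, $q$ and $K$. The order of this bound is sharp.
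\item Over $\bR$, some restriction is necessary. For $p=1$ and $q=n-1$, an explicit code saves about $0.47$ bits at high resolution as $n\to\infty$. We do not settle the real case with $q=n-1$ and fixed $p\ge2$.
\end{enumerate}

Section \ref{sec:pre} fixes the notation. Section \ref{sec:balls} describes how the volume of a ball grows with its radius. The quantization bounds are stated in Section \ref{sec:bounds} and applied to MIMO systems in Section \ref{sec:mimo}. Section \ref{sec:con} concludes, and the longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Metric and Measure}

Throughout, $1\le p\le q<n$. Codewords of larger dimension than the source reduce to this case by taking orthogonal complements \cite[Lemma 2]{DLR}. Put
\[
r=n-q,\qquad m=\min(p,r),\qquad t=\beta pr,\qquad \nu=\beta n/2 .
\]
Write $\Pi_P$ for the orthogonal projection onto $P$ and $\|\cdot\|$ for the Frobenius norm. For $P\in\cG_{n,p}(\bL)$ and $Q\in\cG_{n,q}(\bL)$, the squared chordal distance is
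\[
f(Q)=d_c^2(P,Q)=\tr(\Pi_P\Pi_{Q^\perp})=x_1+\dots+x_m,
\]
where the $x_j\in[0,1]$ are the $m$ largest eigenvalues of $\Pi_P\Pi_{Q^\perp}\Pi_P$. The source $Q$ has the invariant probability distribution $\mu$. The $x_j$, listed in random order, then have a density proportional to
\begin{equation}\label{eq:jacobi}
\prod_{j<k}|x_j-x_k|^\beta\prod_j x_j^{\alpha_0-1}(1-x_j)^{\alpha_1-1},
\end{equation}
where $\alpha_0=\frac\beta2(|r-p|+1)$ and $\alpha_1=\frac\beta2(q-p+1)$; see \cite{James} and \cite[Appendix A]{DLR}. The volume of a ball of radius $\sqrt x$ is $F(x)=\Pr(f\le x)$. The function $F$ is absolutely continuous and strictly increasing on $[0,m]$, and it is unchanged when $p$ and $r$ are exchanged. The mean of $f$ is $\bar x=pr/n$.

\subsection{Quantization and Plane Matching}

For a code $\cC=\{P_1,\dots,P_K\}\subset\cG_{n,p}(\bL)$, let $f_i(Q)=d_c^2(P_i,Q)$. The uncovered volume and the distortion are
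\[
S_\cC(x)=\Pr\big(\min_i f_i>x\big),\qquad D(\cC)=\E\min_i f_i=\int_0^m S_\cC(x)\,dx .
\]
The \emph{distortion rate function} $D^*(K)$ is the infimum of $D(\cC)$ over codes of size $K$. The \emph{rate distortion function} $K^*(D)$ is the least size of a code with distortion at most $D$. A random code has independent uniform codewords, and its average distortion is
\[
\Dr(K)=\int_0^m(1-F(x))^K\,dx .
\]
Let $\Kr(D)$ be the least $K$ with $\Dr(K)\le D$. Clearly $D^*\le\Dr$ and $K^*\le\Kr$. The sphere covering bound is the union bound $S_\cC\ge1-KF$.

\subsection{Brownian Motion on the Grassmann Manifold}

Let $W_s$ be standard Brownian motion in the skew-adjoint $n\times n$ matrices over $\bL$, with inner product $\langle X,Y\rangle=\mathrm{Re}\,\tr(X^\dagger Y)$. Define orthogonal or unitary matrices by the Stratonovich equations
\[
dU^\pm_s=\pm\,dW_s\circ U^\pm_s,\qquad U_0^\pm=I .
\]
Each process is a Brownian motion on the group. The operators $\mathcal H_s\phi(Q)=\E\,\phi(U_s^+Q)$ form a self-adjoint Markov semigroup on $L^2(\mu)$.

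Let $R_s$ be the projection onto $(U_s^+Q)^\perp$. It\^o's formula gives
\[
dR_s=[dW_s,R_s]-\nu\Big(R_s-\frac rnI\Big)ds .
\]
Define
\[
Z(Q)=[\Pi_P,\Pi_{Q^\perp}],\quad \tau=\sum_jx_j(1-x_j),\quad h(x)=\nu(\bar x-x),\quad w(x)=\min(x,m-x).
\]
Then $\|Z\|^2=2\tau$ and $\tau\le w(f)$. Along the motion,
\begin{equation}\label{eq:ito}
df=\langle Z,dW\rangle+h(f)\,ds,\qquad dZ=[\Pi_P,[dW,R]]-\nu Z\,ds .
\end{equation}

\begin{lemma}\label{lem:pair}
If $Q$ is uniform and independent of $W$, then $(U_T^+Q,U_T^-Q)$ has the same distribution as $(Q,U^+_{4T}Q)$.
\end{lemma}
\begin{IEEEproof}
The process $V=(U^+)^{-1}U^-$ satisfies $dV=-2\,dW'\circ V$, where $dW'=(U^+)^{-1}\circ dW\circ U^+$. The two It\^o corrections in $dW'$ cancel, so $W'$ is a standard Brownian motion. Hence $V_T$ is distributed as $U^+_{4T}$. The matrix $U_T^-(U_T^+)^{-1}$ is conjugate to $V_T$, and both have conjugation invariant distributions, so these distributions agree. Finally, $U_T^+Q$ is uniform and independent of $W$.
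\end{IEEEproof}

\section{Metric Balls in the Grassmann Manifold}\label{sec:balls}

The volume formula of \cite{DLR} requires a radius of at most one. To treat all code rates, this section estimates the logarithmic derivative of $F$ wherever $F$ is small.

Since $\mu$ is stationary for \eqref{eq:ito}, every Lipschitz function $\chi$ satisfies
\begin{equation}\label{eq:stein}
\E[h(f)\chi(f)]=-\E[\tau\chi'(f)].
\end{equation}
Take $\chi(f)=(y-f)_+$ and differentiate in $y$. With $\bar\tau(y)=\E[\tau\mid f=y]$, this gives
\begin{equation}\label{eq:psi}
\bar\tau(y)F'(y)=\psi(y)\triangleq\E[h(f);\,f\le y]
\end{equation}
for almost every $y$. The growth of $F$ is therefore governed by $\bar\tau$. The bound $\bar\tau\le w$ can be reversed up to a constant.

\begin{lemma}\label{lem:tau}
There is an absolute constant $c_0>0$ such that, if $t\ge64$, then $\bar\tau(x)\ge c_0w(x)$ for almost every $x\in(0,\bar x]$.
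\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:tau}.
\end{IEEEproof}

\begin{thm}\label{thm:growth}
Consider any sequence of parameters $(\beta,n,p,q)$ and levels $x>0$ with $t\to\infty$ and $F(x)\to0$. Put $h=h(x)$, $w=w(x)$ and $\sigma=w/h$. Then
\begin{equation}\label{eq:scales}
h\to\infty,\qquad \nu w/h^2\to0 .
\end{equation}
Let $C_0=2/c_0$. For each fixed $A>0$, eventually
\begin{equation}\label{eq:growth}
\frac1{2\sigma}\le\frac{F'(y)}{F(y)}\le\frac{C_0}{\sigma}\quad\text{for almost every $y$ with }|y-x|\le A\sigma,
\end{equation}
and
\begin{equation}\label{eq:excess}
\E[x-f\mid f\le x]\le2\sigma .
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:growth}.
\end{IEEEproof}

Thus most of the ball lies in a shell where $x-f=O(\sigma)$. On this scale, the squared distance is nearly a linear function of the driving noise.

\begin{lemma}\label{lem:lin}
In the setting of Theorem \ref{thm:growth}, fix $a,A>0$ and put $T=a\sigma/h$. The following hold uniformly over deterministic $Q$ with $|f(Q)-x|\le A\sigma$. Eventually,
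\begin{equation}\label{eq:move}
\E\big(f(U_s^\pm Q)-x\big)^2\le(A^2+2)e^{2a}\sigma^2,\qquad 0\le s\le T .
\end{equation}
Moreover,
\begin{equation}\label{eq:lin}
f(U^\pm_TQ)=f(Q)+a\sigma\pm\langle Z(Q),W_T\rangle+\sigma\xi^\pm,\qquad \E(\xi^\pm)^2\to0,
\end{equation}
and eventually $\Var\langle Z(Q),W_T\rangle\le3a\sigma^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lin}.
\end{IEEEproof}

\section{Quantization Bounds}\label{sec:bounds}

\subsection{The Rate Distortion Tradeoff}

The following theorem is the main result.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is an integer $N=N(\epsilon)$ with the following property. Suppose that $K\ge N$ and
\begin{equation}\label{eq:cond}
\beta p(n-q)\ge N,\qquad\text{or}\qquad n\ge N\ \text{ and }\ \beta(n-q)\ge2 .
\end{equation}
Then every code $\cC$ of size $K$ satisfies
\begin{equation}\label{eq:void}
S_\cC(x)\ge e^{-KF(x)}-\epsilon\qquad\text{for all }x\ge0 .
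\end{equation}
Furthermore,
\begin{equation}\label{eq:main}
\Dr\big(\lceil(1+\epsilon)K\rceil\big)\le D^*(K)\le\Dr(K).
\end{equation}
\end{thm}

\begin{remrk}
If $\bL=\bC$, or if $p=q$, then \eqref{eq:cond} holds for all $n>N$. The proof does not give a useful numerical value of $N(\epsilon)$.
\end{remrk}

The proof is in Appendices \ref{app:large} and \ref{app:small}. It has two parts, which we outline here.

When $t$ is large, we move the source to the two planes $U_T^\pm Q$. By Lemma \ref{lem:lin}, the event that both avoid a given ball is nearly a symmetric slab for the Gaussian matrix $W_T$. \v Sid\'ak's inequality \cite{Sidak} bounds the probability of an intersection of such slabs from below. By Lemma \ref{lem:pair}, at a suitable time $T$ this probability is, on average, the square of the local density of the uncovered set. The idea of using invariance under small random motions comes from results that identify invariant particle systems as mixed Poisson processes \cite{Liggett,RA}. Those results assume independent motions, whereas the distances to different codewords can be strongly correlated.

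When $t$ is bounded, this linearization is not available. We use instead the following inequality, which depends on the complex structure.

\begin{lemma}\label{lem:gauss}
Let $z$ be a standard complex Gaussian vector in $\bC^d$. For any nonzero complex subspaces $E_1,\dots,E_K$ and real numbers $y_1,\dots,y_K$,
\[
\Pr\big(\|\Pi_{E_i}z\|^2>y_i\text{ for all }i\big)\ge\prod_i\Pr\big(\|\Pi_{E_i}z\|^2>y_i\big).
\]
\end{lemma}

Related complex inequalities are due to Arias-de-Reyna \cite{AdR}, Ball \cite{Ball}, and Barthe and Cordero-Erausquin \cite{BCE}. A complete proof is given in Appendix \ref{app:gauss}. It compares volumes with dimensions of spaces of polynomials, an idea taken from the theory of Bergman kernels \cite{Berman}.

\begin{cor}\label{cor:rate}
Under \eqref{eq:cond}, for every $D>0$,
\[
K^*(D)\le\Kr(D)\le\big\lceil(1+\epsilon)\max(K^*(D),N)\big\rceil .
\]
For fixed dimensions satisfying \eqref{eq:cond}, the coefficient $t/(t+2)$ in \eqref{eq:old} can be replaced by $(1+\epsilon)^{-2/t}\,\Gamma(1+2/t)$.
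\end{cor}
\begin{IEEEproof}
For the first claim, apply \eqref{eq:main} with $K=\max(K^*(D),N)$. For the second, $F(x)\sim cx^{t/2}$ as $x\to0$ gives $\Dr(K)\sim\Gamma(1+2/t)(cK)^{-2/t}$ as $K\to\infty$.
\end{IEEEproof}

Where the volume formula of \cite{DLR} is exact, the rate distortion function takes a closed form.

\begin{cor}\label{cor:closed}
Let $\bL=\bC$ and $p=q$. As $n\to\infty$, uniformly in $1\le p<n$ and $0<D\le1/2$,
\[
K^*(D)=\frac{e^{-\gamma}+o(1)}{c_{n,p,p,2}\,D^{p(n-p)}} .
\]
\end{cor}
\begin{IEEEproof}
Put $k=p(n-p)\ge n-1$. Here $\alpha_1=1$, so \eqref{eq:jacobi} is homogeneous on its support. Hence $F(x)\le cx^k$, with equality for $x\le1$, and so $1\le c^{-1/k}\le m$. It follows that $\Dr(K)$ differs by at most $ne^{-cK}$ from
\[
\int_0^{c^{-1/k}}(1-cx^k)^Kdx=c^{-1/k}\,\frac{\Gamma(1+1/k)\,\Gamma(K+1)}{\Gamma(K+1+1/k)} .
\]
Let $cK=\theta D^{-k}$, with $\theta$ in a compact subset of $(0,\infty)$. Then $K\to\infty$ and $ne^{-cK}=o(D/k)$. Therefore $k\ln(\Dr(K)/D)=-\ln\theta-\gamma+o(1)$. This proves the formula for $\Kr(D)$, and Corollary \ref{cor:rate} transfers it to $K^*(D)$.
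\end{IEEEproof}

The sphere covering bound gives $e^{-1}$ in place of $e^{-\gamma}$.

\subsection{A Bound for All Dimensions and Code Sizes}

In the complex case, the loss in distortion can be bounded explicitly.

\begin{thm}\label{thm:finite}
Let $\bL=\bC$. For all $1\le p\le q<n$ and $K\ge1$,
\[
\Big(1-\frac3{\sqrt n}\Big)\Dr(K)\le D^*(K)\le\Dr(K).
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:finite}.
\end{IEEEproof}

\begin{example}
The order $n^{-1/2}$ cannot be improved. Take $n=2p$, $q=n-1$ and $\cC=\{P,P^\perp\}$. Then $f$ has the $\mathrm{Beta}(p,p)$ distribution, which is asymptotically normal with standard deviation $1/(2\sqrt n)$. If $f'$ is an independent copy of $f$, then $D(\cC)=\frac12-\E|f-\frac12|$ and $\Dr(2)=\frac12-\frac12\E|f-f'|$. Hence
\[
1-\frac{D(\cC)}{\Dr(2)}\sim\frac{\sqrt2-1}{\sqrt{\pi n}} .
\]
\end{example}

\subsection{Plane Matching with Real Hyperplanes}

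For large $n$, condition \eqref{eq:cond} omits only the case $\bL=\bR$, $q=n-1$ and $p<N$. This restriction cannot simply be dropped.

\begin{example}
Let $\bL=\bR$, $p=1$ and $q=n-1$. Let $\cC$ consist of $K$ equally spaced lines in one two-dimensional plane. This configuration is studied by Kunisky \cite{Kun}, and the case $K=3$ is an example of van Handel reported in \cite{MZ}. Integration in polar coordinates gives
\[
D(\cC)=\frac1n\Big(1-\frac K\pi\sin\frac\pi K\Big)\sim\frac{\pi^2}{6nK^2}\qquad(K\to\infty).
\]
On the other hand, $\Dr(K)\sim2(cK)^{-2}$, where $c=2\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))$ and $c^2\sim2n/\pi$. So as $K\to\infty$ and then $n\to\infty$, a random code needs $\sqrt{6/\pi}\approx1.38$ times as many codewords as $\cC$.
\end{example}

\section{An Application to MIMO Systems with Finite-Rate Feedback}\label{sec:mimo}

Consider a transmitter with $L_T$ antennas and $s<L_T$ active beams. Its beamforming matrix $\mathbf P_i$, with $\mathbf P_i^\dagger\mathbf P_i=\mathbf I_s$, is selected from a codebook of size $K$. The $L_R\times L_T$ channel $\mathbf H$ has independent $\mathcal{CN}(0,1)$ entries.

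In the power on/off scheme of \cite[Section V]{DLR}, the receiver quantizes the dominant right singular subspace of $\mathbf H$. The mean fraction of power sent into that subspace is $1-D(\cC)/s$. Apply Theorem \ref{thm:main} with $n=L_T$ and $p=q=s$. If $L_T,K\ge N(\epsilon)$, then for every $s$, random codebooks of size $\lceil(1+\epsilon)K\rceil$ achieve on average at least the fraction achieved by the best codebook of size $K$. This fraction is the only way in which the codebook enters the information rate formula of \cite{DLR}. That formula is an approximation, and our statement concerns the power fraction itself.

Plane matching with small $t$ arises when $\mathbf H$ leads to a receiver that must be protected from interference. The index is then chosen to minimize the leakage $\|\mathbf H\mathbf P_i\|^2$. Suppose $s+L_R<L_T$, and let $M$ be the expected minimum of $K$ independent Gamma variables with shape $sL_R$ and scale one. By Lemma \ref{lem:model} in Appendix \ref{app:small}, every codebook has mean leakage at least $M$, while random codebooks have mean leakage at most
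\[
\frac{L_T}{L_T-s-L_R}\,M .
\]
Both bounds hold at every feedback rate.

\section{Conclusion}\label{sec:con}

As the dimension and the code size grow, random codes are optimal to within $o(1)$ bits for all complex plane matching problems, and for the real ones with $n-q\ge2$ or $p\to\infty$. In these cases it is the upper bound in \eqref{eq:old} that gives the asymptotic code size. Over $\bC$, the largest relative loss in distortion has order exactly $n^{-1/2}$. Structured codes keep an advantage when lines are matched to real hyperplanes. Whether they do so for real hyperplanes and a fixed $p\ge2$ is open.

\appendix

\subsection{Proof of Lemma \ref{lem:tau}}\label{app:tau}

If $m=1$, then $\tau=f(1-f)\ge w(f)/2$. Assume $m\ge2$, and put $\tau_j=x_j(1-x_j)$ and $\delta=10^{-4}$. We show that two eigenvalues near opposite ends of $[0,1]$ are likely to move inward when resampled with their sum fixed.

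Call a pair $\{j,k\}$ \emph{extreme} if one of $x_j,x_k$ is at most $\delta$ and the other is at least $1-\delta$. When $\alpha_0=1/2$, require also that neither is the smallest of all the eigenvalues. In every other case $\alpha_0\ge1$.

Fix a pair. Condition on $s=x_j+x_k$ and on the other eigenvalues $x_l$, and suppose that
\begin{equation}\label{eq:rest}
|s-1|\le\delta,\qquad\sum_{l\ne j,k}\tau_l\le\delta(m-2).
\end{equation}
Put $v=x_jx_k$ and $v_l=x_l(s-x_l)$, so that $(x_j-x_l)(x_k-x_l)=v-v_l$. By \eqref{eq:jacobi}, the conditional density of $v$ on $((s-1)_+,s^2/4)$ is proportional to $\rho_0\rho_1$, where
\begin{align*}
\rho_0(v)&=v^{(\alpha_0-1)_+}(v+1-s)^{\alpha_1-1/2},\\
\rho_1(v)&=(s^2-4v)^{(\beta-1)/2}\,v^{-(1-\alpha_0)_+}(v+1-s)^{-1/2}\prod_l|v-v_l|^\beta .
\end{align*}
The function $\rho_0$ is nondecreasing.

If the pair is extreme, then $v\le\delta$ and $|v-v_l|\le2\delta+\tau_l\le\sqrt\delta+\tau_l$. If also $\alpha_0=1/2$, then $\beta=1$ and the smallest $x_l$ satisfies $0\le v-v_l\le v$. For that $l$ we have $v^{-1/2}|v-v_l|\le\sqrt\delta$, which absorbs the singular factor. By the inequality of arithmetic and geometric means and $\sqrt\delta+\delta<1/55$,
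\[
\int_{\text{extreme}}\rho_1\,dv\le 2\cdot2\sqrt\delta\cdot55^{-\beta(m-2)}=0.04\cdot55^{-\beta(m-2)} .
\]
On $I=[0.1,0.2]$, the factors of $\rho_1$ in front of the product multiply to at least $0.8$. For any real $v_l$, the average of $\ln|v-v_l|$ over $I$ is at least $-\ln(20e)>-\ln55$. Jensen's inequality gives
\[
\int_I\rho_1\,dv\ge0.08\cdot55^{-\beta(m-2)} .
\]
Thus, under \eqref{eq:rest}, the conditional probability that the pair is extreme is at most that of $v\in I$.

If $v\in I$ and $|s-1|\le\delta$, then $x_j,x_k\in[0.1,0.9+\delta]$ and so $\tau_j,\tau_k\ge0.08$. There are at most $80\tau^2$ such pairs. The conditioning above determines $f$, so summation over pairs gives
\begin{equation}\label{eq:count}
\E\big[\text{number of extreme pairs satisfying \eqref{eq:rest}}\mid f=x\big]\le80\,w(x)\bar\tau(x).
\end{equation}

Now let $f=x\le\bar x$, and consider the event $\mathcal B=\{\tau\le\delta w(x)/2\}$. An eigenvalue below $1-\delta$ is at most $\tau_j/\delta$. Hence on $\mathcal B$ at least $x/2$ eigenvalues lie in $[1-\delta,1]$. Likewise at least $(m-x)/2$ lie in $[0,\delta]$. If $\alpha_0=1/2$, then $p=r=m\ge8$ and $x\le m/2$, so the latter number is at least two. In all cases there are at least $x(m-x)/8\ge w(x)^2/8$ extreme pairs on $\mathcal B$. They satisfy \eqref{eq:rest}, because $\tau\le\delta m/4$ and the sum in \eqref{eq:rest} is empty when $m=2$.

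By \eqref{eq:count}, $\Pr(\mathcal B\mid f=x)\le640\,\bar\tau(x)/w(x)$. By Markov's inequality, $\Pr(\mathcal B^c\mid f=x)\le2\bar\tau(x)/(\delta w(x))$. Adding these bounds proves the lemma with $c_0=(640+2/\delta)^{-1}$.

\subsection{Proof of Theorem \ref{thm:growth}}\label{app:growth}

Let $m'=\max(p,r)$ and
\[
V=\nu w(\bar x)=\tfrac\beta2\,m\min(m',n-m')\ge\tfrac12 .
\]
We first estimate the moments of $X=h(f)$. By \eqref{eq:stein} and the concavity of $w$, $\E X^2=\nu\E\tau\le V$. Conjugation acts irreducibly on the traceless self-adjoint matrices, whose real dimension $d$ is at most $\beta n^2$. The covariance of $\Pi_{Q^\perp}$ is therefore scalar on that space, and
\[
\E X^2=\nu^2\,\frac{p(n-p)\,r(n-r)}{n^2d}\ge\frac V8 .
\]
Since $\nu w(f)\le V+|X|$, identity \eqref{eq:stein} also gives
\[
\E X^4=3\nu\E[\tau X^2]\le3V^2+3(\E X^4)^{3/4}.
\]
Thus $\E X^4=O(V^2)$. By H\"older's inequality, $\psi(\bar x)=\frac12\E|X|\ge c_1\sqrt V$ for an absolute constant $c_1>0$.

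On $(0,\bar x)$, Lemma \ref{lem:tau} and \eqref{eq:psi} give $(\ln\psi)'(y)=h(y)/\bar\tau(y)\le h(y)/(c_0w(y))$. The Cauchy--Schwarz inequality gives $\psi(x)\le\sqrt{VF(x)}$. Hence
\begin{equation}\label{eq:lowF}
\sqrt{F(x)}\ge c_1\exp\Big(-\frac1{c_0}\int_x^{\bar x}\frac{h(y)}{w(y)}\,dy\Big),\qquad0<x\le\bar x .
\end{equation}
In particular $F(\bar x)\ge c_1^2$. As $F(x)\to0$, eventually $x<\bar x$, and the integral in \eqref{eq:lowF} tends to infinity.

If $x\ge\bar x/2$, then $w(y)\ge w(\bar x)/2$ on $[x,\bar x]$, so the integral is at most $h^2/V$. If $x<\bar x/2$, then $h\ge\nu\bar x/2$ and $V\le\nu\bar x=t/2$, so $h^2/V\ge t/8$. In both cases $h^2/V\to\infty$. Since $V\ge1/2$ and $\nu w\le V+h$, this proves \eqref{eq:scales}.

By \eqref{eq:scales}, $\sigma=o(w)$ and $\nu\sigma=o(h)$. Hence $w(y)\sim w$ and $h(y)\sim h$ uniformly for $|y-x|\le A\sigma$. For such $y$, let $e(y)=\E[y-f\mid f\le y]$. By \eqref{eq:stein},
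\[
h(y)e(y)\le\E[h(f)(y-f)\mid f\le y]=\E[\tau\mid f\le y]\le w(y)+e(y).
\]
So eventually $e(y)\le2\sigma$, which includes \eqref{eq:excess}. Finally, \eqref{eq:psi} reads
\[
\frac{F'(y)}{F(y)}=\frac{h(y)+\nu e(y)}{\bar\tau(y)} .
\]
The numerator is $(1+o(1))h$, and the denominator lies between $c_0w(y)$ and $w(y)$. This proves \eqref{eq:growth}.

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}

It suffices to treat $U^+$. Write $f_s$ and $Z_s$ for the values at $U_s^+Q$, and put $\Delta_s=f_s-x$. Then $h(f_s)=h-\nu\Delta_s$ and $\tau\le w+|\Delta_s|$. Once $h\ge1$, \eqref{eq:ito} gives
\[
\frac d{ds}\E\Delta_s^2\le2(h+1)\E|\Delta_s|+2h\sigma\le\frac{2h}\sigma\big(\E\Delta_s^2+2\sigma^2\big).
\]
Gronwall's inequality proves \eqref{eq:move}.

Next we bound the change in $Z$. Let $\Xi$ be a standard Gaussian skew-adjoint matrix and $R=R_s$. Then $[\Xi,R]=Y+Y^\dagger$, where $Y=(I-R)\Xi R$ is a block of independent entries of variance $\beta/2$. Conditionally on $R$,
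\begin{align*}
\E\big\|[\Pi_P,[\Xi,R]]\big\|^2&\le4\E\|\Pi_{P^\perp}Y\Pi_P\|^2+4\E\|\Pi_PY\Pi_{P^\perp}\|^2\\
&=2\beta\big\{f_s(n-p-r+f_s)+(p-f_s)(r-f_s)\big\}.
\end{align*}
The two products in braces differ by $|pr-nf_s|$, and the smaller is at most $nw(f_s)$. So the right side is at most $4|h(f_s)|+8\nu w(f_s)$. By \eqref{eq:move}, its mean is $O(h+\nu w)$.

Since $T=aw/h^2$, equations \eqref{eq:ito} and \eqref{eq:scales} give, for $s\le T$,
\[
\E\|Z_s-e^{-\nu s}Z_0\|^2=O\big(T(h+\nu w)\big)=o(w).
\]
Also $\nu T\to0$ and $\|Z_0\|^2\le2(w+A\sigma)\le3w$ eventually. Hence $\E\|Z_s-Z_0\|^2=o(w)$. The error in \eqref{eq:lin} is
\[
\sigma\xi^+=\int_0^T\langle Z_s-Z_0,dW_s\rangle-\nu\int_0^T\Delta_s\,ds .
\]
Its second moment is $o(wT)+O(\nu^2T^2\sigma^2)=o(\sigma^2)$, because $wT=a\sigma^2$. Finally, $\Var\langle Z_0,W_T\rangle=T\|Z_0\|^2\le3a\sigma^2$.

\subsection{Proof of Theorem \ref{thm:main} for large $t$}\label{app:large}

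If the theorem fails for some $\epsilon$, there is a sequence of counterexamples with $N\to\infty$, and so $K\to\infty$. After passing to a subsequence, either $t\to\infty$, or $\beta,p,r$ are fixed with $\beta r\ge2$ and $n\to\infty$. We exclude the first case here and the second in Appendix \ref{app:small}.

\subsubsection{The uncovered volume}

A violation of \eqref{eq:void} requires $x>0$ and $KF(x)\le\ln(1/\epsilon)$. We may therefore assume that $KF(x)\to\lambda<\infty$ and $S_\cC(x)\to S$, and we must show that $S\ge e^{-\lambda}$. Since $F(x)\to0$, Theorem \ref{thm:growth} and Lemma \ref{lem:lin} apply.

\emph{Step 1: choice of the time.} Let $\Omega=\{Q:\min_if_i(Q)>x\}$. Fix $\eta\in(0,1)$, $a_0>12$ and an integer $J\ge1$. The function
\[
\varphi(s)=\int1_\Omega\,\mathcal H_s1_\Omega\,d\mu
\]
is nonincreasing with values in $[0,1]$. For $T=a\sigma/h$ and $a\in\{a_0,2a_0,\dots,2^{J-1}a_0\}$, the intervals $[8T,9T]$ are disjoint. For one of them, $\varphi(8T)-\varphi(9T)\le1/J$. Pass to a subsequence on which this $a$ is constant.

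Let $Q$ be uniform, and put $Q^\pm=U_T^\pm Q$ and $u=\mathcal H_{4T}1_\Omega$. Then
\[
\E\big(u(Q)-u(Q^+)\big)^2=2\big(\varphi(8T)-\varphi(9T)\big)\le2/J .
\]
By Lemma \ref{lem:pair}, $\Pr(Q^-\in\Omega\mid Q^+)=u(Q^+)$. Replacing $u(Q)$ by $u(Q^+)$ in the denominator below, we obtain
\begin{equation}\label{eq:upper}
\E\frac{1_\Omega(Q^+)1_\Omega(Q^-)}{u(Q)+\eta}\le\int_\Omega\frac{u}{u+\eta}\,d\mu+\frac{\sqrt{2/J}}{\eta^2}\le S_\cC(x)+\frac{\sqrt{2/J}}{\eta^2}.
\end{equation}

\emph{Step 2: reduction to slabs.} Fix $A>1$ and let $\mathcal I=\{i:|f_i(Q)-x|\le A\sigma\}$. Write $Z_i$ for the function $Z$ associated with $P_i$, and define
\[
b_i=\frac{f_i(Q)-x}\sigma+a-\eta,\qquad g_i=\frac{\langle Z_i(Q),W_T\rangle}\sigma .
\]
For $i\in\mathcal I$, \eqref{eq:lin} becomes
\begin{equation}\label{eq:slab}
f_i(Q^\pm)=x+\sigma(b_i+\eta\pm g_i+\xi_i^\pm).
\end{equation}
By \eqref{eq:growth}, $\E|\mathcal I|\le KF(x)e^{C_0A}$ is bounded. The uniformity in Lemma \ref{lem:lin} then gives
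\begin{equation}\label{eq:err}
\sum_i\Pr\big(i\in\mathcal I,\ |\xi_i^\pm|\ge\eta\big)\to0 .
\end{equation}

For the remaining codewords, use the exchangeability of $(Q,Q^\pm)$:
\[
\Pr\big(i\notin\mathcal I,\,f_i(Q^\pm)\le x\big)=\Pr\big(f_i(Q)\le x,\,|f_i(Q^\pm)-x|>A\sigma\big)\le F(x)\,\zeta_A,
\]
where $\zeta_A=2A^{-1/2}+(A+2)e^{2a}A^{-2}$. The first term bounds the contribution of $f_i(Q)<x-\sqrt A\sigma$, by \eqref{eq:excess}. The second comes from \eqref{eq:move} with $\sqrt A$ in place of $A$.

Let $\mathcal E$ be the event that $|g_i|\le b_i$ for all $i\in\mathcal I$. By \eqref{eq:slab} and the last two estimates,
\begin{equation}\label{eq:miss}
\Pr\big(\mathcal E\text{ occurs and }\{Q^+,Q^-\}\not\subset\Omega\big)\le2\lambda\zeta_A+o(1).
\end{equation}

\emph{Step 3: the probability of the slabs.} Put $\pi_i=\Pr(g_i<-b_i\mid Q)$ and $\Lambda=\sum_{i\in\mathcal I}\pi_i$. If $i\in\mathcal I$, $g_i<-b_i$ and $|\xi_i^+|<\eta$, then $f_i(Q^+)\le x+2\eta\sigma$. Since $Q^+$ is uniform, \eqref{eq:growth} and \eqref{eq:err} give
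\begin{equation}\label{eq:Lam}
\E\Lambda\le KF(x+2\eta\sigma)+o(1)\le\lambda e^{2C_0\eta}+o(1).
\end{equation}

Let $\mathcal A$ be the event that $f_i(Q)\ge x-a\sigma/4$ for all $i$. By \eqref{eq:excess}, $\Pr(\mathcal A^c)\le8\lambda/a_0+o(1)$. On $\mathcal A$, each $i\in\mathcal I$ has $b_i\ge a/2$ and $\Var(g_i\mid Q)\le3a$, so $2\pi_i\le12/a_0$.

\v Sid\'ak's inequality \cite{Sidak} states that $\Pr(|g_i|\le b_i\text{ for all }i)\ge\prod_i\Pr(|g_i|\le b_i)$ for every centered real Gaussian vector $(g_i)$. Apply it conditionally on $Q$. With $\kappa=(1-12/a_0)^{-1}$,
\begin{equation}\label{eq:sidak}
\Pr(\mathcal E\mid Q)\ge1_{\mathcal A}\prod_{i\in\mathcal I}(1-2\pi_i)\ge1_{\mathcal A}\,e^{-2\kappa\Lambda}.
\end{equation}

\emph{Step 4: conclusion.} Since $\E u(Q)=S_\cC(x)$, the Cauchy--Schwarz inequality gives
\[
\big(\E[1_{\mathcal A}e^{-\kappa\Lambda}]\big)^2\le(S_\cC(x)+\eta)\,\E\frac{1_{\mathcal A}e^{-2\kappa\Lambda}}{u(Q)+\eta}.
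\]
Bound the left side by Jensen's inequality and \eqref{eq:Lam}. Bound the right side by \eqref{eq:sidak}, \eqref{eq:miss} and \eqref{eq:upper}. In the limit,
\[
\Big(\exp\big(-\kappa\lambda e^{2C_0\eta}\big)-\frac{8\lambda}{a_0}\Big)_+^2\le(S+\eta)\Big(S+\frac{\sqrt{2/J}}{\eta^2}+\frac{2\lambda\zeta_A}\eta\Big).
\]
Let $A\to\infty$, $J\to\infty$, $a_0\to\infty$ and $\eta\to0$, in this order. The result is $S\ge e^{-\lambda}$.

Since $\epsilon$ was arbitrary, we have shown that whenever $t,K\to\infty$,
\begin{equation}\label{eq:unif}
S_\cC(y)\ge e^{-KF(y)}-o(1)\quad\text{uniformly in $y$ and $\cC$}.
\end{equation}

\subsubsection{The distortion}

Let $K'=\lceil(1+\epsilon)K\rceil$. We show that
\[
D(\cC)-\Dr(K')=\int_0^m\big\{S_\cC(y)-(1-F(y))^{K'}\big\}\,dy
\]
is eventually positive. Choose $x$ with $KF(x)=1$, and take $h,w,\sigma$ at this $x$. Note that $(1-F)^{K'}\le e^{-(1+\epsilon)KF}$.

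By the union bound, the integrand is nonnegative where $KF\le\lambda_1$, for a small $\lambda_1>0$ depending on $\epsilon$. For any fixed $\lambda_2>2$, \eqref{eq:unif} shows that it is eventually nonnegative where $\lambda_1\le KF\le\lambda_2$. Where $1\le KF\le2$, it is eventually at least a constant $c_\epsilon>0$. By \eqref{eq:growth}, this last interval has length at least $\sigma(\ln2)/C_0$.

It remains to bound the loss where $KF>\lambda_2$. As a function of $F$, $\psi$ is concave and vanishes at $F=1$, and $\psi(x)\ge h/K$. So for almost every $y\in(x,m)$, \eqref{eq:psi} gives
\[
F'(y)\ge\frac hK\cdot\frac{1-F(y)}{w+y-x}.
\]
Integration yields $w+y-x\le w(1-F(y))^{-K/h}$. Substituting back gives
\[
1\le\sigma K(1-F(y))^{-1-K/h}F'(y).
\]
Once $h\ge2$, it follows that
\[
\int_{KF>\lambda_2}(1-F)^Kdy\le\sigma K\int_{\lambda_2/K}^1(1-v)^{K/2-1}dv\le2\sigma e^{-\lambda_2/2}.
\]
Choosing $\lambda_2$ with $2e^{-\lambda_2/2}<c_\epsilon(\ln2)/C_0$ completes this case.

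\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Indices with $y_i\le0$ can be dropped. By adding independent coordinates to $z$, assume $d>\sum_i\dim E_i$. Both sides are continuous in the subspaces, so we may also assume that the sum of the $E_i$ is direct. Then $E_i=gE_i^\circ$ for some invertible matrix $g$ and mutually orthogonal subspaces $E_i^\circ$. For the $E_i^\circ$, the lemma is an equality by independence.

Condition on $\|z\|$. It suffices to prove, for a uniform unit vector $u\in\bC^d$ and numbers $\theta_i\in(0,1)$, that
\begin{equation}\label{eq:sphere}
\Pr\big(\|\Pi_{E_i}u\|^2>\theta_i\text{ for all }i\big)\ge\Pr\big(\|\Pi_{E_i^\circ}u\|^2>\theta_i\text{ for all }i\big).
\end{equation}

In $(\bC^d)^{\otimes L}$, let $\mathcal T(E,\theta)$ be the span of the product tensors with more than $\theta L$ factors in $E$. It is the orthogonal sum of the tensor products of copies of $E$ and $E^\perp$ that contain more than $\theta L$ copies of $E$. Hence, for fixed $u$,
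\begin{equation}\label{eq:bin}
\|\Pi_{\mathcal T(E,\theta)}u^{\otimes L}\|^2=\Pr\big(\mathrm{Bin}(L,\|\Pi_Eu\|^2)>\theta L\big).
\end{equation}

Let $\mathcal S$ be the space of symmetric tensors, and put $\mathcal W=\mathcal S\cap\bigcap_i\mathcal T(E_i,\theta_i)$. Define $\mathcal W^\circ$ in the same way from the $E_i^\circ$. Since $\mathcal W=g^{\otimes L}\mathcal W^\circ$, the two spaces have equal dimension. The unitary group acts irreducibly on $\mathcal S$, so $\E[u^{\otimes L}(u^{\otimes L})^\dagger]=\Pi_{\mathcal S}/\dim\mathcal S$. Therefore
\[
\E\|\Pi_{\mathcal W^\circ}u^{\otimes L}\|^2=\E\|\Pi_{\mathcal W}u^{\otimes L}\|^2\le\E\min_i\|\Pi_{\mathcal T(E_i,\theta_i)}u^{\otimes L}\|^2 .
\]

As $L\to\infty$, the last expression tends to the left side of \eqref{eq:sphere}, by \eqref{eq:bin} and the law of large numbers. For the orthogonal family, the projections onto the $\mathcal T(E_i^\circ,\theta_i)$ commute with each other and with $\Pi_{\mathcal S}$. So $\|\Pi_{\mathcal W^\circ}u^{\otimes L}\|^2$ is the probability that, in $L$ multinomial trials with cell probabilities $\|\Pi_{E_i^\circ}u\|^2$, every cell $i$ receives more than $\theta_iL$ trials. Its mean tends to the right side of \eqref{eq:sphere}.

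\subsection{Proof of Theorem \ref{thm:main} for bounded $t$}\label{app:small}

Let $\mathbf G$ be an $n\times r$ matrix of independent standard Gaussian entries in $\bL$, each of variance one. Realize $Q^\perp$ as its column space. Put
\[
Y_i=\|\Pi_{P_i}\mathbf G\|^2,\qquad\Phi(y)=\Pr(Y_1\le y),\qquad M(K)=\int_0^\infty(1-\Phi(y))^Kdy .
\]
Here $\Phi$ is a Gamma distribution function of shape $t/2$, and it does not depend on $n$.

\begin{lemma}\label{lem:model}
Every code of size $K$ has the following properties.
\begin{enumerate}
\item $nD(\cC)\ge\E\min_iY_i$.
\item If $\beta=2$, then $\E\min_iY_i\ge M(K)$.
\item If $\beta r\ge2$ and $0<y<1$, then $\Pr(\min_iY_i>y)\ge\exp\big(-K\Phi(y)/(1-y)\big)$.
\end{enumerate}
Moreover, if $d_0=q-p+1-2/\beta>0$, then
\begin{equation}\label{eq:wishart}
\frac1{\Dr(K)}\ge\frac{d_0}{M(K)}+\frac1m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\mathbf G=\mathbf U(\mathbf G^\dagger\mathbf G)^{1/2}$. The two factors are independent, $\E\,\mathbf G^\dagger\mathbf G=nI$, and $Y_i=\tr(\mathbf U^\dagger\Pi_{P_i}\mathbf U\,\mathbf G^\dagger\mathbf G)$. Thus $\E[Y_i\mid\mathbf U]=nf_i$, which gives 1). For 2), apply Lemma \ref{lem:gauss} to the subspaces $P_i\otimes\bC^r$ and integrate over the threshold.

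For 3), form a standard complex Gaussian vector $z$ from the first column of $\mathbf G$ if $\beta=2$, and from the first two columns if $\beta=1$. Condition on the other columns. Then $Y_i$ equals $(2/\beta)\|\Pi_{P_i}z\|^2$ plus a nonnegative constant. The conditional probability $\pi_i$ of $Y_i\le y$ is at most $1-e^{-y}\le y$. By Lemma \ref{lem:gauss}, the conditional probability of $\min_iY_i>y$ is at least
\[
\prod_i(1-\pi_i)\ge\exp\Big(-\frac{\sum_i\pi_i}{1-y}\Big).
\]
Now use Jensen's inequality and $\E\pi_i=\Phi(y)$.

For \eqref{eq:wishart}, write $f=\tr\,\mathbf A(\mathbf A+\mathbf B)^{-1}$, where $\mathbf A=\mathbf G^\dagger\Pi_P\mathbf G$ and $\mathbf B=\mathbf G^\dagger\Pi_{P^\perp}\mathbf G$. These are independent Wishart matrices, and $\E\,\mathbf B^{-1}=I/d_0$. For $\theta\in(0,1)$ and $v\ge0$ we have $v/(1+v)\le(1-\theta)^2v+\theta^2$. Applying this to the eigenvalues of $\mathbf A\mathbf B^{-1}$ gives
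\[
f\le(1-\theta)^2\tr(\mathbf A\mathbf B^{-1})+r\theta^2 .
\]
Among $K$ independent copies, select the one with the least $\tr\,\mathbf A$. This gives
\[
\Dr(K)\le(1-\theta)^2M(K)/d_0+r\theta^2 .
\]
Minimizing over $\theta$ proves \eqref{eq:wishart} with $r$ in place of $m$. All its other terms are symmetric in $p$ and $r$, so it also holds with $p$.
\end{IEEEproof}

Now let $\beta,p,r$ be fixed with $\beta r\ge2$, and let $n,K\to\infty$.

To prove \eqref{eq:void}, assume as before that $KF(x)\to\lambda<\infty$, and fix $\eta\in(0,1)$. With probability tending to one, all eigenvalues of $\mathbf G^\dagger\mathbf G/n$ and of $\mathbf B/n$ lie in $[1-\eta,1+\eta]$. Since $\mathbf A$ and $\mathbf B$ are independent,
\[
F(x)\ge(1-o(1))\,\Phi((1-\eta)nx).
\]
In particular $nx\to0$. Also
\[
S_\cC(x)\ge\Pr\big(\min_iY_i>(1+\eta)nx\big)-o(1).
\]
The Gamma distribution satisfies $\Phi(by)\le b^{t/2}\Phi(y)$ for $b\ge1$. Part 3) of Lemma \ref{lem:model} therefore gives
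\[
\liminf S_\cC(x)\ge\exp\Big(-\lambda\Big(\frac{1+\eta}{1-\eta}\Big)^{t/2}\Big).
\]
Letting $\eta\to0$ proves \eqref{eq:void}.

For the distortion, note that $\Phi(y)/y^{t/2}$ has a positive limit as $y\to0$. Hence $K^{2/t}M(K)$ has a positive limit as $K\to\infty$. Parts 1) and 3) give
\[
nD(\cC)\ge\int_0^\eta e^{-K\Phi(y)/(1-\eta)}dy=(1+o(1))(1-\eta)^{2/t}M(K).
\]
By \eqref{eq:wishart},
\[
n\Dr(\lceil(1+\epsilon)K\rceil)\le(1+o(1))(1+\epsilon)^{-2/t}M(K).
\]
Taking $\eta$ with $(1-\eta)(1+\epsilon)>1$ proves \eqref{eq:main}. This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Here $\nu=n$. Put
\[
D=\Dr(K),\qquad\ell=1-D^*(K)/D,\qquad y=nD,\qquad z=pr-y\ge0 .
\]
We bound the relative loss $\ell$ in two ways.

\subsubsection{The Gaussian bound}

Suppose $y<n$. By Lemma \ref{lem:model}, $nD^*(K)\ge M(K)\ge(q-p)D/(1-D/m)$, where the second inequality is trivial if $p=q$. Since $q-p=n-m-pr/m$, this rearranges to
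\begin{equation}\label{eq:l1}
\ell\le\frac{m+z/m}{n-y/m}\le\frac{m+z}{n-y}.
\end{equation}

\subsubsection{The sphere covering bound}

Let $X$ be the minimum of $K$ independent copies of $f$. Its survival function is $H=(1-F)^K$. Put $J=\int H(1-H)\,dx$. Every code satisfies $S_\cC\ge(1-KF)_+\ge(1+\ln H)_+$. Moreover,
\[
H-(1+\ln H)_+\le\frac e{e-1}\,H(1-H).
\]
This is clear for $H\le1/e$. On $[1/e,1]$, the right side minus the left is concave and vanishes at both endpoints. Thus $\ell\le1.6\,J/D$.

To estimate $J$, we use the variance bound of Cacoullos \cite{Cac}, whose short proof we recall. The kernel $k(x,x')=F(\min(x,x'))-F(x)F(x')$ is nonnegative, and $\int k(x,x')\,dx'=\psi(x)/n\le xF'(x)/n$. So for Lipschitz $\chi$,
\[
\Var\chi(f)=\iint k(x,x')\chi'(x)\chi'(x')\,dx\,dx'\le\frac1n\E[f\chi'(f)^2].
\]
Apply this to each of the $K$ copies in the Efron--Stein inequality. Only the smallest copy contributes a derivative, so $\Var X\le D/n$. If $X'$ is an independent copy of $X$, then
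\[
J=\tfrac12\E|X-X'|\le\sqrt{\Var X/2}\le D/\sqrt{2y}.
\]

For a second estimate, note that for $x\le\bar x$,
\[
H(1-H)h(x)\le K(1-F)^{K-1}Fh(x)\le K(1-F)^{K-1}\psi(x)\le-xH'(x).
\]
For $x>\bar x$ the left side is nonpositive. Since $z=h(x)+n(x-D)$ for every $x$,
\[
zJ\le\int-xH'(x)\,dx+n\int_D^m(x-D)H(x)\,dx\le D+\frac n2\Var X\le\frac32D .
\]
Together these estimates give
\begin{equation}\label{eq:l2}
\ell z\le2.4,\qquad\ell^2y\le1.28 .
\end{equation}

\subsubsection{Combining the bounds}

Suppose $\ell>3/\sqrt n$. Then $n>9$, since $\ell\le1$. By \eqref{eq:l2}, $z<0.8\sqrt n$ and $y<0.143\,n$. Hence $m^2\le pr=y+z<0.41\,n$, so $m<0.65\sqrt n$. Now \eqref{eq:l1} gives $\ell<1.45/(0.85\sqrt n)<3/\sqrt n$, a contradiction.

\end{document}
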